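# Putting the Multiplier Back: A Sharp Threshold for Variable Splitting Coarse Gradient Descent with Non-convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable splitting sparsifies a network by training a dense copy of its weights next to a thresholded copy. The relaxed variable splitting coarse gradient descent (RVSCGD) of Dinh and Xin omits the Lagrange multiplier that would tie the copies together. We ask what happens when the multiplier is restored with step $\kappa\eta$, where $\eta$ is a small learning rate.

For the no-overlap network with binarized activation, a slow multiplier can destroy convergence and a faster one restores it. The threshold is $\kappa=\beta$, the splitting parameter. From this value on, the dense weights converge to the global minimizer of a problem in which the penalty is replaced by its proximal hull. For $\ell_0$ the limit is a firm thresholding of the teacher, and intermediate weights of the sparse copy switch on and off with explicit frequencies.

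We then find the exact threshold for all $\mu$-strongly convex, $L$-smooth losses and general non-convex penalties. It equals $\beta$, $\mu+L-\mu L/\beta$, or $L^2/\beta$, according as $\beta\le\mu$, $\mu\le\beta\le L$, or $\beta\ge L$. The result holds for every $\beta>0$, including values below the range of the existing theory of non-convex ADMM.

**Keywords:** sparse neural networks, variable splitting, ADMM, coarse gradient, proximal hull.

**AMS Subject Classifications:** 90C26, 68T07, 93D10.

## 1 Introduction

Sparse weights and binary activations both make a neural network cheaper to evaluate, and both obstruct gradient training. For the activation, the usual remedy is a coarse gradient, which substitutes a surrogate derivative in the chain rule [4]. For a sparsity penalty $P$, a common remedy is to split the weights into a dense copy $w$ and a sparse copy $u$. The alternating direction method of multipliers (ADMM), widely used for pruning [5], couples the copies through

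$$\mathcal L(w,u,y)=\Phi(w)+\lambda P(u)+\beta\langle y,w-u\rangle+\frac\beta2\|w-u\|^2, \tag{1}$$

where $\Phi$ is the loss and $y$ is a scaled multiplier.

Dinh and Xin [1] studied a no-overlap convolutional network with binarized activation. Their algorithm RVSCGD sets $y=0$ in (1) and alternates thresholding in $u$ with a normalized coarse gradient step in $w$. They remark that the version with a multiplier lies outside the available theory. Their regime is in fact opposite to the usual one: they take $\beta$ below the curvature of the loss, whereas global results for non-convex ADMM take $\beta$ above it.

Give the multiplier the step $\kappa\eta$, where $\eta$ is the learning rate. RVSCGD is then the member $\kappa=0$ of a family of algorithms. *For which $\kappa>0$ do these algorithms converge, and what do they compute?* One might expect a small $\kappa$ to be harmless. It turns out that $\kappa$ has to be large enough.

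**Contribution.** For the network of [1], we prove convergence to an explicit global minimizer whenever $\kappa\ge\beta$. This covers the $\ell_0$, $\ell_1$ and transformed-$\ell_1$ (T$\ell_1$) penalties. For $\ell_0$ and $0<\kappa<\beta$, we exhibit teachers for which the dense weights keep oscillating however small the learning rate is. The effective penalty also changes: it is the Moreau envelope at $\kappa=0$ and the proximal hull for $\kappa\ge\beta$.

For smooth convex losses, we determine the exact threshold on $\kappa$ at every $\beta>0$. The penalty may be discontinuous and non-separable, and it may encode a cardinality, rank or quantization constraint. We also give a sufficient condition for non-convex losses.

**Outline.** Section 2 reviews earlier work and Section 3 defines the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 gives an example and Section 7 concludes.

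## 2 Related Work

Relaxed splitting was introduced for ReLU networks in [2] and applied to deep networks in [3]. Both papers argue that a multiplier reduces the sparsity of $u$. Corollary 1.1 describes this effect exactly in the model of [1].

The standard global results for non-convex ADMM require a large $\beta$ [6, 7, 8]. Themelis and Patrinos [9] found the tight range for exact ADMM, which is $\beta>L$ for a convex $L$-smooth loss and an arbitrary penalty. Recent work on weakly convex penalties still assumes a lower bound on $\beta$ [10]. Other results are local [11] or assume restricted strong convexity [12]. We impose no lower bound on $\beta$ for convex losses. In exchange, the steps are small and the limit is stationary for a relaxed problem. Corollary 1.1 shows that this relaxation cannot be avoided.

For convex problems, a small multiplier step is a known way to secure convergence [13]. The continuous-time dynamics used below was studied for convex penalties by Dhingra, Khong and Jovanović [14]. Two-time-scale descent–ascent theory [15] suggests our limit problem as $\kappa\to\infty$, but it lets the ratio of the steps grow with the required accuracy. Here the ratio is fixed.

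The proximal hull is classical [16] and is also called the quadratic envelope [17]. For $\ell_0$ it is the minimax concave penalty [18], whose proximal map is firm thresholding [19]. That multiplier updates enforce a constraint on average is familiar from dual subgradient methods [20] and herding [21].

The proofs use the differential inclusion method [22, 23], a Lyapunov function of Lur'e–Popov type, and the averaged convexity inequalities of Zames and Falb [24]. Such inequalities were applied to optimization algorithms in [25].

## 3 Preliminaries

Let $Z\in\mathbb R^{k\times d}$ have independent standard Gaussian entries, and let $\sigma$ be the indicator of $(0,\infty)$. The network is $h(w,Z)=\mathbf 1^T\sigma(Zw)$, and the labels come from a unit teacher $w^*$. The coarse gradient of the squared loss is

$$g_c(w,Z)=\sqrt{2/\pi}\,\big(h(w,Z)-h(w^*,Z)\big)\,Z^T\sigma(Zw).$$

Put $A=k/(2\pi)$, and write $\theta(\cdot,\cdot)$ for the angle between two vectors.

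**Lemma 3.1** ([1, 4]). *For unit $w$, $\mathbb E\,g_c(w,Z)=\nabla\Phi(w)$, where $\Phi(w)=\frac A2\|w-w^*\|^2$.*

*Proof.* Terms involving two different rows have mean zero. For a single row $z$, the symmetry $z\mapsto-z$ gives

$$\mathbb E\big[z\,\sigma(z^Tw)(1-\sigma(z^Tw^*))\big]=\tfrac12\mathbb E\big[z(\sigma(z^Tw)-\sigma(z^Tw^*))\big]=\frac{w-w^*}{2\sqrt{2\pi}}.$$

Sum over the $k$ rows. ∎

Throughout, $P:\mathbb R^d\to[0,\infty]$ is proper and lower semicontinuous, and $\lambda,\beta>0$. The thresholding map is

$$T(v)=\arg\min_u\Big\{\lambda P(u)+\frac\beta2\|u-v\|^2\Big\}.$$

**Algorithm 1.** Given $(w^0,y^0)$ and learning rates $\eta_t>0$ with $\sum_t\eta_t=\infty$, repeat

$$\begin{aligned}
u^{t+1}&\in T(w^t+y^t),\\
w^{t+1/2}&=w^t-\eta_t\nabla\Phi(w^t)-\eta_t\beta\,(w^t+y^t-u^{t+1}),\\
w^{t+1}&=w^{t+1/2}/\|w^{t+1/2}\|,\\
y^{t+1}&=y^t+\kappa\eta_t\,(w^{t+1}-u^{t+1}).
\end{aligned}$$

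Ties in $T$ are broken arbitrarily. The *Euclidean version* sets $w^{t+1}=w^{t+1/2}$. The choice $\kappa=0$, $y^0=0$ gives RVSCGD, and from now on $\kappa>0$. We write $\bar\eta=\limsup_t\eta_t$, so that constant and decaying rates are treated together.

**Definition 1.** Let

$$\psi(v)=\max_u\Big\{\langle v,u\rangle-\tfrac12\|u\|^2-\tfrac\lambda\beta P(u)\Big\},$$

and let $\psi^*$ be its convex conjugate. The *proximal hull* of $\lambda P$ and its subdifferential are

$$\widehat P(w)=\beta\big(\psi^*(w)-\tfrac12\|w\|^2\big),\qquad \partial\widehat P(w)=\beta\big(\partial\psi^*(w)-w\big).$$

The function $\psi$ is finite and convex, and $\partial\psi(v)=\operatorname{conv}T(v)$ [16, Example 10.32]. Hence

$$\beta y\in\partial\widehat P(w)\iff w\in\partial\psi(w+y). \tag{2}$$

The hull can also be written as an infimum over random vectors $X$:

$$\widehat P(w)=\inf_{\mathbb EX=w}\mathbb E\Big[\lambda P(X)+\frac\beta2\|X-w\|^2\Big].$$

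Dropping the constraint $\mathbb EX=w$ gives the Moreau envelope.

For the network we assume that

$$\beta\|v-u\|\le B\qquad\text{for all } v \text{ and all } u\in T(v). \tag{3}$$

This bound extends to $u\in\partial\psi(v)$. Thus $\psi$ grows quadratically, $\widehat P$ is finite, and by (2) $\widehat P$ is $B$-Lipschitz. The three penalties of [1] satisfy (3):

- For $\ell_1$, take $B=\lambda\sqrt d$.
- For T$\ell_1$, where $P(u)=\sum_i\frac{(a+1)|u_i|}{a+|u_i|}$, take $B=\lambda\sqrt d\,(a+1)/a$.
- For $\ell_0$, $T$ is hard thresholding at $\tau=\sqrt{2\lambda/\beta}$, so take $B=\beta\tau\sqrt d$. In this case

$$\widehat P(w)=\sum_i\Big(\lambda-\frac\beta2(\tau-|w_i|)_+^2\Big). \tag{4}$$

## 4 Main Results

**Theorem 1.** *Run Algorithm 1 on the network, with a penalty satisfying (3). Suppose that*

*(i) $\|w^0\|=1$ and $\theta(w^0,w^*)\le\pi-\delta$ for some $\delta\in(0,\pi/2]$;*

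*(ii) $B<A\sin\delta$ and $\beta+2B<A$;*

*(iii) $\eta_t\le\min\{1/(2A),1/\kappa\}$ for all $t$.*

*Then $\Phi+\widehat P$ has a unique minimizer $\bar w$ on the unit sphere. It satisfies $\theta(\bar w,w^*)\le\arcsin(B/A)$ and*

$$Aw^*\in\bar C\bar w+\partial\widehat P(\bar w)\qquad\text{for some }\bar C\in[A-B,A+B]. \tag{5}$$

*If $\kappa\ge\beta$, then for each $\varepsilon>0$ there is $\eta_*>0$ such that every run with $\bar\eta\le\eta_*$ has $\limsup_t\|w^t-\bar w\|\le\varepsilon$. In particular, $w^t\to\bar w$ if $\eta_t\to0$.*

**Corollary 1.1.** *Assume (i)–(iii) with the $\ell_0$ penalty. Then $\bar C$ is unique and*

$$\bar w_i=\operatorname{sgn}(w_i^*)\cdot\begin{cases}0,&A|w_i^*|\le\beta\tau,\\[2pt] \dfrac{A|w_i^*|-\beta\tau}{\bar C-\beta},&\beta\tau<A|w_i^*|<\bar C\tau,\\[6pt] A|w_i^*|/\bar C,&A|w_i^*|\ge\bar C\tau.\end{cases} \tag{6}$$

*Call $i$ intermediate if the middle case holds, and let $I=\{i:\beta\tau\le A|w_i^*|\le\bar C\tau\}$.*

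*(a) Suppose $\kappa\ge\beta$ and $\eta_t\to0$. For $i\notin I$, $u_i^t\to\bar w_i$. For intermediate $i$, the limit points of $u_i^t$ are $0$ and $\tau\operatorname{sgn}(w_i^*)$, and*

$$\lim_{n\to\infty}\frac{\sum_{t<n}\eta_t\mathbf 1\{u_i^{t+1}\ne0\}}{\sum_{t<n}\eta_t}=\frac{|\bar w_i|}{\tau}.$$

*(b) Suppose some index is intermediate and $0<\kappa<\beta\big(1-\sum_{i\in I}\bar w_i^2\big)$. Then there are $\varepsilon_*,\eta_*>0$ such that every run with $\bar\eta\le\eta_*$ has*

$$\limsup_{t,t'\to\infty}\|w^t-w^{t'}\|\ge\varepsilon_*.$$

**Remark.** The threshold $\kappa=\beta$ is sharp. Let $d\ge2$ and $\tau\le1/2$, and take $w^*=(\sqrt{1-x^2},x,0,\dots,0)$ with $x$ slightly above $\beta\tau/A$. Then $I=\{2\}$ and $\bar w_2$ is arbitrarily small, so (b) applies to any given $\kappa\in(0,\beta)$.

Part (a) is a deterministic counterpart of the random gates of Louizos, Welling and Kingma [26], which were a motivation for [1].

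For general losses, let $\mathcal F(\mu,L)$ be the class of differentiable $\Phi$ for which $\Phi-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\Phi$ are convex. Here $L>0$ and $\mu\le L$. The stationary pairs of $\Phi+\widehat P$ form the set

$$\mathcal S=\{(w,y):\ -\nabla\Phi(w)=\beta y\in\partial\widehat P(w)\}.$$

Call the problem *tame* if the set of values of $\Phi+\widehat P$ at stationary points has empty interior. This holds when $\beta\le\mu$, because $\Phi+\widehat P$ is then convex. It also holds for semi-algebraic $\Phi$ and $P$, because a lower semicontinuous semi-algebraic function has finitely many critical values [27].

For $\mu\ge0$, define

$$\kappa^*=\begin{cases}\beta,&\beta\le\mu,\\ \mu+L-\mu L/\beta,&\mu\le\beta\le L,\\ L^2/\beta,&\beta\ge L.\end{cases} \tag{7}$$

**Theorem 2.** *Consider the Euclidean version of Algorithm 1, with any $\beta>0$.*

*(a) Let $\mu\ge0$ and $\kappa>\kappa^*$, and take any tame problem with $\Phi\in\mathcal F(\mu,L)$. For all $\rho,\varepsilon>0$ there is $\eta_*>0$ such that every run with $\bar\eta\le\eta_*$ and $\limsup_t\|(w^t,y^t)\|\le\rho$ satisfies*

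$$\limsup_t\operatorname{dist}\big((w^t,y^t),\mathcal S\big)\le\varepsilon.$$

*In particular, if $\eta_t\to0$, all limit points of a bounded run lie in $\mathcal S$.*

*(b) Let $\mu\ge0$ and $0<\kappa<\kappa^*$. There is a tame problem on $\mathbb R^2$ with $\Phi\in\mathcal F(\mu,L)$ quadratic, $P$ bounded and $C^2$, and $\Phi+\lambda P$ strongly convex, for which the following holds with some $\varepsilon_*,\eta_*>0$. For every schedule with $\sup_t\eta_t\le\eta_*$, all runs are bounded, and almost every initial pair gives*

$$\limsup_t\operatorname{dist}\big((w^t,y^t),\mathcal S\big)\ge\varepsilon_*.$$

*(c) If $-\beta<\mu<0$, the conclusion of (a) holds for $\kappa>\beta(L+\beta)/(\mu+\beta)$.*

**Remark.** Since $\kappa^*\le L$, any $\kappa>L$ works for all $\beta$ when the loss is convex.

Runs are automatically bounded if $\mu>0$, (3) holds and $\eta_t\le\min\{1/L,1/\kappa\}$. Indeed, the distance $d_t$ from $w^t$ to the minimizer of $\Phi$ satisfies $d_{t+1}\le(1-\mu\eta_t)d_t+B\eta_t$, and (8) below then bounds $y^t$.

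For $\mu<-\beta$, no $\kappa$ ensures even local stability. Take $\Phi=\mu w^2/2$ and let $P$ constrain $u$ to be $0$. The limiting linear system has trace $-(\mu+\beta)>0$.

## 5 Proof of Main Results

Dividing $\Phi,\lambda,\beta,\kappa$ by $\beta$ and multiplying $\eta_t$ by $\beta$ leaves the iterates unchanged. The constants $A,B,\bar C,\mu,L,\kappa^*$ are divided by $\beta$ as well. We therefore take $\beta=1$ in this section, and write $\nu=\kappa-1$ and $v=w+y$.

### 5.1 Proof of Theorem 1

We first confine the iterates and pass to continuous time. We then show that the limiting dynamics has no bounded non-constant solution defined for all time.

**Lemma 5.1** (Confinement). *Under (i)–(iii), the iteration is well defined, and*

$$\limsup_t\theta(w^t,w^*)\le\arcsin(B/A),\qquad \limsup_t\|y^t\|\le B+2.$$

*Proof.* Write $\theta^t=\theta(w^t,w^*)$, and let $x_\perp$ be the part of $x$ orthogonal to $w^*$. For $\vartheta\in(0,\pi)$, the function

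$$\ell(x)=\langle x,w^*\rangle\sin\vartheta-\|x_\perp\|\cos\vartheta=\|x\|\sin\big(\vartheta-\theta(x,w^*)\big)$$

is 1-Lipschitz. By (3),

$$\ell(w^{t+1/2})\ge(1-A\eta_t)\,\ell(w^t)+\eta_t(A\sin\vartheta-B).$$

So if $A\sin\vartheta>B$ and $\theta^t\le\vartheta$, then $w^{t+1/2}\ne0$ and $\theta^{t+1}<\vartheta$. This applies in particular to $\vartheta=\pi-\delta$.

When $A\sin\theta^t>B$, take $\vartheta=\theta^t$ and use $\|w^{t+1/2}\|\le2$ to get

$$\theta^t-\theta^{t+1}\ge\tfrac12\eta_t(A\sin\theta^t-B).$$

Since $\sum\eta_t=\infty$, the angle falls below every $\vartheta\in(\arcsin(B/A),\delta]$ and stays there. The second bound follows from

$$y^{t+1}=(1-\kappa\eta_t)y^t+\kappa\eta_t\,(v^t-u^{t+1}+w^{t+1}-w^t). \tag{8}$$

∎

A *trajectory* is a bounded Lipschitz curve $\xi=(w,y)$ on $[0,\infty)$ or $\mathbb R$ that satisfies, for almost every time $s$,

$$\dot w=-g-(v-u),\qquad \dot y=\kappa(w-u), \tag{9}$$

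with $u\in\partial\psi(v)$. In the Euclidean version, $g=\nabla\Phi(w)$. In the normalized version we require $\|w\|=1$, $\theta(w,w^*)\le\arcsin(B/A)$, and

$$g=Cw-Aw^*,\qquad C=\langle w,Aw^*-(v-u)\rangle.$$

In that case

$$C\ge\sqrt{A^2-B^2}-B\ge A-2B>1. \tag{10}$$

Along any trajectory, $\frac d{ds}\psi(v)=\langle u,\dot v\rangle$ almost everywhere. To see this, apply the subgradient inequality to the difference quotients on both sides of $s$.

Consider a sequence of runs, indexed by $j$, with $\bar\eta\le1/j$ and a common eventual bound $\rho$. After deleting initial segments, run $j$ has $\eta_t\le2/j$ and norm at most $\rho+1$. In the normalized version we may also assume $\theta^t\le\arcsin(B/A)+1/j$. Let $\xi_j$ be its linear interpolation, with step $t$ lasting time $\eta_t$.

**Lemma 5.2** (Small step limit). *For any $s_j\ge0$, a subsequence of $\xi_j(s_j+\cdot)$ converges locally uniformly to a trajectory. If $s_j\to\infty$, the limit can be taken on all of $\mathbb R$. Likewise, a uniformly bounded sequence of trajectories has a subsequence converging to a trajectory.*

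*Proof.* The curves are uniformly Lipschitz because $\partial\psi$ is locally bounded. Pass to a subsequence along which they converge locally uniformly and the piecewise constant signals $u_j$ converge weak-$*$ in $L^\infty$.

Normalization replaces the increment of $w$ by its tangential part, up to an error $O(\eta_t^2)$. The equations (9) are affine in $u$, so they pass to the limit in integral form.

For rational $z$, integrate $\psi(z)\ge\psi(v^t)+\langle u^{t+1},z-v^t\rangle$ over time intervals and pass to the limit. This gives $u\in\partial\psi(v)$ almost everywhere. The argument for sequences of trajectories is the same. ∎

**Lemma 5.3** (The limit point). *The function $\Phi+\widehat P$ has a unique minimizer $\bar w$ on the sphere, with the properties stated in Theorem 1. Constant normalized trajectories exist, and each of them has $w=\bar w$.*

*Proof.* Let $\bar w$ be any minimizer. Comparison with $w^*$ gives $\frac A2\|\bar w-w^*\|^2\le B\|\bar w-w^*\|$. Hence $\|\bar w-w^*\|<1$ and $\langle\bar w,w^*\rangle>1/2$.

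The Lagrange multiplier rule gives $Aw^*=\bar C\bar w+\bar y$ with $\bar y\in\partial\widehat P(\bar w)$, so $\|\bar y\|\le B$. Then $\bar C>A/2-B>0$, and therefore $\bar C=\|Aw^*-\bar y\|\in[A-B,A+B]$. Projecting orthogonally to $\bar w$ gives $A\sin\theta(\bar w,w^*)\le B$. By (2), $(\bar w,\bar y)$ is a constant trajectory.

Conversely, a constant trajectory has $u=w$, and hence $Aw^*\in Cw+\partial\widehat P(w)$. By (10), $w$ is the unique minimizer of the strongly convex function

$$x\mapsto\tfrac{C-1}2\|x\|^2-A\langle x,w^*\rangle+\psi^*(x).$$

On the sphere, this function differs from $\Phi+\widehat P$ by a constant. ∎

**Lemma 5.4** (Energy identities). *Let $w,y$ be Lipschitz, and let $g,u$ be any bounded signals satisfying the linear equations (9). Put $q=g+y$, $r=w-u$ and*

$$\omega=\langle q,w\rangle-\langle r,v\rangle=\langle u,v\rangle+\langle g,w\rangle-\|w\|^2.$$

*Then, almost everywhere,*

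$$\langle g,\dot w\rangle-\langle u,\dot v\rangle+\tfrac d{ds}\big(\langle v,w\rangle-\tfrac12\|w\|^2\big)=-\|\dot w\|^2+\tfrac1\kappa\|\dot y\|^2, \tag{11}$$

$$\langle g,\dot w\rangle+\langle u,\dot v\rangle+\tfrac d{ds}\big(\tfrac12\|v\|^2+\tfrac{\kappa-2}2\|w\|^2\big)=-\kappa\omega-\|q\|^2-\nu\|r\|^2, \tag{12}$$

$$\tfrac d{ds}\big(\tfrac\kappa2\|w\|^2+2\langle w,y\rangle+\tfrac{\kappa+2}{2\kappa}\|y\|^2\big)=-\kappa\omega-2\langle q,y\rangle, \tag{13}$$

$$\tfrac d{ds}\big(\tfrac1{2\kappa}\|\kappa w+y\|^2+\tfrac12\|v\|^2\big)=-\nu\omega-2\langle q,v\rangle. \tag{14}$$

*Proof.* The equations read $\dot w=-q-r$, $\dot y=\kappa r$ and $\dot v=-q+\nu r$. The four left sides are, in order,

$$\begin{aligned}
&\langle q,\dot w\rangle+\langle r,\dot v\rangle,\\
&\langle q-v+\nu w,\dot w\rangle+\langle w+v-r,\dot v\rangle,\\
&-\langle q,\kappa w+2y\rangle+\kappa\langle r,v\rangle,\\
&-\langle q,\nu w+v\rangle+\langle v,\dot v\rangle.
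\end{aligned}$$

Substitute for $\dot w$ and $\dot v$ and expand. ∎

**Lemma 5.5** (Rigidity). *A normalized trajectory on $\mathbb R$ is constant if either (a) $w$ is constant, or (b) $\kappa\ge1$.*

*Proof.* (a) The convex function $p(x)=\psi(x)-\langle w,x\rangle$ satisfies $\frac d{ds}p(v)=-\kappa\|u-w\|^2$. Since $p(v)$ is bounded, $u-w\to0$ along some times tending to $-\infty$. As $u-w\in\partial p(v)$ and $v$ is bounded, $p(v)\to\min p$ along these times. By monotonicity, $p(v)$ is constant. Hence $u=w$ and $\dot y=0$.

(b) Take any constant trajectory $(\bar w,\bar y)$, with associated $\bar v,\bar g,\bar C$. Put

$$\mathcal D(v)=\psi(v)-\psi(\bar v)-\langle\bar w,v-\bar v\rangle\ge0.$$

The difference of the two trajectories satisfies (9), so (12) applies to it. Because $w$ and $\bar w$ are unit vectors,

$$\langle g-\bar g,\dot w\rangle=\tfrac{\bar C}2\tfrac d{ds}\|w-\bar w\|^2,\qquad \langle g-\bar g,w-\bar w\rangle=\tfrac{C+\bar C}2\|w-\bar w\|^2.$$

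Also $\langle u-\bar w,v-\bar v\rangle\ge0$, by monotonicity of $\partial\psi$. Therefore

$$E=\mathcal D(v)+\tfrac12\|v-\bar v\|^2+\tfrac{\bar C+\kappa-2}2\|w-\bar w\|^2$$

satisfies

$$\dot E\le-\kappa(A-2B-1)\|w-\bar w\|^2,$$

where we used (10) and $\nu\ge0$. Moreover $E\ge0$, with equality only at $(\bar w,\bar y)$.

It follows that $\|w-\bar w\|^2$ is integrable on $\mathbb R$. It is also Lipschitz, so $w(s)\to\bar w$ as $s\to-\infty$. By Lemma 5.2 and part (a), some sequence of shifts towards $-\infty$ converges to a constant trajectory. Use that constant trajectory to define $E$. Then $E$ is non-negative, non-increasing, and tends to $0$ at $-\infty$. Hence $E$ vanishes identically. ∎

To finish, let $\kappa\ge1$. Suppose that, for each $j$, some run with $\bar\eta\le1/j$ is farther than $\varepsilon$ from the set of constant trajectories at arbitrarily late times. Lemmas 5.1 and 5.2 then produce a non-constant trajectory on $\mathbb R$, contradicting Lemma 5.5. Lemma 5.3 identifies the limit and completes the proof of Theorem 1. ∎

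### 5.2 Proof of Corollary 1.1

By (4), each summand of $\widehat P$ is differentiable away from zero. Any non-zero coordinate of $\bar w$ therefore determines $\bar C$ through (5). So the constant trajectory $(\bar w,\bar y)$ is unique, and solving (5) coordinatewise gives (6).

We have $\bar v=Aw^*-(\bar C-1)\bar w$. For $i\in I$, this gives $\bar v_i=\tau\operatorname{sgn}(w_i^*)$. For $i\notin I$, we have $|\bar v_i|\ne\tau$, and hard thresholding sends $\bar v_i$ to $\bar w_i$.

(a) The proof of Theorem 1 gives $v^t\to\bar v$, so all limit points of $u^t$ lie in $T(\bar v)$. The sums

$$\kappa\sum_{t<n}\eta_t(w^{t+1}-u^{t+1})=y^n-y^0$$

are bounded. Hence the weighted averages of $u^{t+1}$ tend to $\bar w$, which gives the stated frequency. For intermediate $i$ this frequency lies in $(0,1)$, so both limit points occur.

(b) Suppose the claim fails. Then there are runs with $\bar\eta\le1/j$ in which the eventual oscillation of $w^t$ is below $1/j$. After deleting long enough initial segments, every limit trajectory on $\mathbb R$ has constant $w$. By Lemma 5.5(a), it equals $(\bar w,\bar y)$. So, given any neighborhood of $(\bar w,\bar y)$, run $j$ eventually stays in it when $j$ is large.

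In a small neighborhood, $u^{t+1}-\bar w$ is close to a point $z$ of the finite set $T(\bar v)-\bar w$. For small steps, $(v^{t+1}-v^t)/\eta_t$ is then close to $(1-\kappa)z-\langle\bar w,z\rangle\bar w$. Each such $z$ is supported on $I$, and it is non-zero because an intermediate index exists. Consequently

$$(1-\kappa)\|z\|^2-\langle\bar w,z\rangle^2\ge\Big(1-\kappa-\sum_{i\in I}\bar w_i^2\Big)\|z\|^2>0.$$

Convexity of $\psi$ now gives a constant $c>0$ such that, for a fixed large $j$ and all large $t$,

$$\mathcal D(v^{t+1})-\mathcal D(v^t)\ge\langle u^{t+1}-\bar w,v^{t+1}-v^t\rangle\ge c\,\eta_t.$$

Since $\sum\eta_t=\infty$, this contradicts the boundedness of $v^t$. ∎

### 5.3 Proof of Theorem 2

Now $\Phi+\widehat P$ may have many stationary points, so there is no single reference point. We instead compare a trajectory with an average of its own future.

Let $\mathcal T$ be the set of Euclidean trajectories on $[0,\infty)$ bounded by $\rho+1$. It is compact under locally uniform convergence, and its constant members lie in $\mathcal S$. The function

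$$\Lambda=\Phi(w)-\psi(v)+\langle v,w\rangle-\tfrac12\|w\|^2$$

equals $\Phi+\widehat P$ on $\mathcal S$, by (2).

Fix $b>0$. For a bounded signal $x$, put

$$\tilde x(s)=b\int_0^\infty e^{-bt}x(s+t)\,dt,\qquad X=x-\tilde x,\qquad\text{so that}\quad\dot{\tilde x}=-bX.$$

Capital letters denote these differences, as in $W,Y,V,U,G,Q,R$. Both the averaged signals and the differences satisfy the linear equations (9).

For scalar signals, write $x\equiv x'$ if $x-x'=\frac d{ds}\mathcal R(\xi(s+\cdot))$ for a continuous functional $\mathcal R$ on $\mathcal T$ that is Lipschitz along shifts and vanishes on constant trajectories. Quadratic forms in $(W,Y)$ are such functionals. So is $\langle\tilde u,V\rangle$, since $\tilde u=\tilde w+bY/\kappa$.

**Lemma 5.6** (Future averages). *Let $D=L-\mu>0$, $m=g-\mu w$ and $n=Lw-g$. There are signals $I_1,I_2\ge0$ such that*

$$\begin{aligned}
I_1&\equiv\langle U,V\rangle+\tfrac1b\langle U,\dot V\rangle,\\
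I_2&\equiv\langle N,M\rangle-\tfrac Db\langle G,\dot W\rangle,\\
\dot\Lambda&\equiv\langle G,\dot W\rangle-\langle U,\dot V\rangle-\tfrac{b^2}\kappa\big(\kappa\|W\|^2-\|Y\|^2\big).
\end{aligned}$$

*Proof.* Expand $\langle u,\dot v\rangle$ using $u=\tilde u+U$ and $v=\tilde v+V$. The cross terms sum to $\frac d{ds}\langle\tilde u,V\rangle$. The same computation applies to $\langle g,\dot w\rangle$. Hence

$$\tfrac d{ds}\psi(v)-\langle\tilde u,\dot{\tilde v}\rangle\equiv\langle U,\dot V\rangle,\qquad \tfrac d{ds}\Phi(w)-\langle\tilde g,\dot{\tilde w}\rangle\equiv\langle G,\dot W\rangle. \tag{15}$$

Averaging the subgradient inequality at $v(s)$ over the future gives

$$I_1:=\widetilde{\psi(v)}-\psi(v)+\langle u,V\rangle\ge0.$$

This equals $\frac1b\frac d{ds}\widetilde{\psi(v)}+\langle U,V\rangle-\frac1b\langle\tilde u,\dot{\tilde v}\rangle$. Since $\frac d{ds}\widetilde{\psi(v)}\equiv\frac d{ds}\psi(v)$, the first claim follows from (15).

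The function $\Phi_\mu=\Phi-\frac\mu2\|\cdot\|^2$ is convex with $D$-Lipschitz gradient. Hence $\chi=D\Phi_\mu^*-\frac12\|\cdot\|^2$ is convex, and $n=Dw-m\in\partial\chi(m)$. As above,

$$0\le I_2:=\widetilde{\chi(m)}-\chi(m)+\langle n,M\rangle=\langle N,M\rangle+\tfrac1b\Big(\tfrac d{ds}\widetilde{\chi(m)}-\langle\tilde n,\dot{\tilde m}\rangle\Big).$$

Put $J(w,m)=D\langle m,w\rangle+\frac{D\mu}2\|w\|^2-\frac12\|m\|^2$. Then

$$\chi(m)=J(w,m)-D\Phi(w),\qquad \langle\tilde n,\dot{\tilde m}\rangle=\tfrac d{ds}J(\tilde w,\tilde m)-D\langle\tilde g,\dot{\tilde w}\rangle.$$

The terms involving $J$ cancel modulo $\equiv$, and (15) gives the second claim.

For the third claim, replace $\langle v,w\rangle-\frac12\|w\|^2$ in $\Lambda$ by its value at $(\tilde w,\tilde v)$. Then apply (11) to the averaged signals and use (15). ∎

**Lemma 5.7** (Descent). *Under the hypotheses of Theorem 2(a) or (c), there is a continuous functional $\mathcal E$ on $\mathcal T$ that equals $\Phi+\widehat P$ on constant trajectories. The function $s\mapsto\mathcal E(\xi(s+\cdot))$ is non-increasing, and it is constant only if $\xi$ is constant.*

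*Proof.* **Case 1: $\mu\ge0$ and $\kappa\le1$.** Here $\kappa>\kappa^*$ forces $L<1$ and $\kappa>L^2$. The function $\varphi=\frac12\|\cdot\|^2-\Phi$ is strongly convex, and $q=v-\nabla\varphi(w)$. Set

$$\mathcal E=\Lambda+2\big(\varphi(w)+\varphi^*(v)-\langle v,w\rangle\big),\qquad z=\nabla\varphi^*(v)-w.$$

The added term vanishes on $\mathcal S$. Differentiating,

$$\dot{\mathcal E}=-\langle q,\dot w\rangle+\langle2z+r,\dot v\rangle=\|z-q\|^2-\kappa\|z\|^2+\nu\|z+r\|^2.$$

Since $z-q=\nabla\Phi(w+z)-\nabla\Phi(w)$,

$$\dot{\mathcal E}\le-(\kappa-L^2)\|z\|^2-(1-\kappa)\|z+r\|^2.$$

If $\mathcal E$ is constant, then $z=q=0$ and $\nu r=0$. Hence $\dot v=0$, and $w=\nabla\varphi^*(v)$ is constant too.

**Case 2: $\mu\ge0$ and $\kappa>1$.** We enlarge the interval $[\mu,L]$ so that

$$0\le\mu<1,\qquad\kappa=\mu+L-\mu L,$$

with the new $L$ strictly larger than the old one. If $\mu<1$, this is possible because $\nu>(1-\mu)(L-1)$. If $\mu\ge1$, first lower $\mu$ to just below $1$.

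Take $b=\kappa/L$, $S=\mu+L$ and $c=\mu L/\kappa$. Then

$$\frac\kappa{b^2}-\frac Db=\frac Sb-\frac\kappa{b^2}=c,$$

and Lemma 5.6 gives

$$\tfrac{L^2}\kappa\dot\Lambda+SI_1+I_2\equiv S\langle U,V\rangle+\langle N,M\rangle+c\big(\langle G,\dot W\rangle+\langle U,\dot V\rangle\big)-\kappa\|W\|^2+\|Y\|^2.$$

Let $\Omega=\langle U,V\rangle+\langle G,W\rangle-\|W\|^2$. Expanding,

$$S\langle U,V\rangle+\langle N,M\rangle=S\Omega+\kappa\|W\|^2-\|G\|^2.$$

Now apply (12) to the differences, and use $S-c\kappa=\kappa$ and $G=Q-Y$. The right side above becomes, modulo $\equiv$,

$$\kappa\Omega+2\langle Q,Y\rangle-(1+c)\|Q\|^2-c\nu\|R\|^2.$$

By (13), $\kappa\Omega+2\langle Q,Y\rangle\equiv0$. So there is a functional $\mathcal E=\Lambda+\mathcal R$, with $\mathcal R$ vanishing on constants, such that

$$\tfrac{L^2}\kappa\dot{\mathcal E}\le-(1+c)\|Q\|^2-c\nu\|R\|^2.$$

Suppose $\mathcal E$ is constant. Then $Q=0$, so $q$ is constant. The bounded curve $\kappa w+y$ has derivative $-\kappa q$, so $q=0$.

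- If $\mu>0$, then also $R=0$. Thus $r$ is constant, and boundedness of $y$ gives $r=0$.
- If $\mu=0$, then $\kappa$ exceeds the original Lipschitz constant of $\nabla\Phi$. Since $\kappa w-\nabla\Phi(w)=\kappa w+y$ is constant, so are $w$ and $y$.

In either case the trajectory is constant.

**Case 3: $-1<\mu<0$.** The hypothesis of (c) reads $\nu(1+\mu)>D$. Choose $\epsilon>0$ such that $c'=\nu(1+\mu)-D-\kappa\epsilon>0$, and take $b=\kappa(1-\mu+\epsilon)/\nu$. With $\Omega$ as above, Lemma 5.6 gives

$$\tfrac1b\dot\Lambda+I_1+\tfrac1DI_2\equiv\Omega+(1-\mu)\|W\|^2-\tfrac1D\|M\|^2-\tfrac b\kappa\big(\nu\|W\|^2+2\langle W,V\rangle-\|V\|^2\big).$$

By (14), $\Omega\equiv-\frac2\nu\langle Q,V\rangle$, where $Q=M+V-(1-\mu)W$. After this substitution, the right side equals

$$-\epsilon\Big\|W+\frac V\nu\Big\|^2-\frac1D\Big\|M+\frac{DV}\nu\Big\|^2-\frac{c'}{\nu^2}\|V\|^2.$$

This again yields a non-increasing $\mathcal E=\Lambda+\mathcal R$. If it is constant, then $W=V=0$, so the trajectory is constant. ∎

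*Proof of (a) and (c).* We adapt the level-crossing argument of [22, 23] to functionals of paths. Put

$$\mathcal V(\xi)=\int_0^\infty e^{-s}\mathcal E(\xi(s+\cdot))\,ds.$$

By Lemma 5.7, for every non-constant $\xi\in\mathcal T$,

$$\mathcal V(\xi(h+\cdot))<\mathcal V(\xi)\qquad\text{for all }h>0. \tag{16}$$

Suppose the conclusion fails for some $\rho,\varepsilon$. Take interpolated runs $\xi_j$ as in Lemma 5.2, each farther than $\varepsilon$ from $\mathcal S$ at arbitrarily late times. Their shifts and $\mathcal T$ lie in one compact, shift-invariant set of Lipschitz paths. Extend $\mathcal V$ continuously to this set by Tietze's theorem.

The functions $p_j(s)=\mathcal V(\xi_j(s+\cdot))$ are uniformly equicontinuous. Along a subsequence, $\liminf_sp_j(s)\to p_-$ and $\limsup_sp_j(s)\to p_+$.

Suppose $p_-<p_+$. By tameness, some $p\in(p_-,p_+)$ is not a stationary value. For large $j$, consider the first passage of $p_j$ to level $p$ after a visit below $(p_-+p)/2$. By equicontinuity, this passage takes at least a fixed time $h>0$. So there are times $s_j$ with

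$$p_j(s_j)\le p=p_j(s_j+h).$$

By (16), any limit of $\xi_j(s_j+\cdot)$ is a constant trajectory with value $p$. This contradicts the choice of $p$.

Hence $p_-=p_+$. Choose $s_j$ so late that $p_j(s_j+\cdot)\to p_-$ uniformly, and such that $\operatorname{dist}(\xi_j(s_j),\mathcal S)>\varepsilon$. By (16), a limit trajectory is constant and therefore lies in $\mathcal S$. This is again a contradiction. ∎

*Proof of (b).* If $\mu=0$, increase it slightly, keeping $\kappa<\kappa^*$. Let $H=\operatorname{diag}(\mu,L)$ and $\Phi(w)=\frac12\langle w,Hw\rangle$.

**Step 1: a growing mode.** For a unit vector $w_0$ and $\alpha>0$, define

$$u_0=w_0+\frac{\alpha(\alpha+H)w_0}{\alpha+\kappa},\qquad y_0=-\frac{\kappa(\alpha+H)w_0}{\alpha+\kappa},\qquad v_0=w_0+y_0.$$

Then $(w,y,u)=e^{\alpha s}(w_0,y_0,u_0)$ solves the linear equations (9) with $g=Hw$. Moreover,

$$v_0-u_0+Hu_0=\alpha\Big(\frac{H(\alpha+H)}{\alpha+\kappa}-1\Big)w_0.$$

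We choose $w_0$ and $\alpha$ so that

$$\langle u_0,v_0\rangle>0,\qquad\langle u_0,v_0-u_0+Hu_0\rangle>0. \tag{17}$$

If $\mu\ge1$, then $\kappa<1$. Take $Hw_0=\mu w_0$ and $\alpha$ large. All three vectors in (17) are then positive multiples of $w_0$.

If $\mu<1$, then (17) holds for small $\alpha$ provided that

$$\langle w_0,Hw_0\rangle<1,\qquad\|Hw_0\|^2>\kappa.$$

Now $\|Hw_0\|^2=(\mu+L)\langle w_0,Hw_0\rangle-\mu L$. Its supremum subject to $\langle w_0,Hw_0\rangle<1$ is $\mu+L-\mu L$ if $L\ge1$, and $L^2$ if $L<1$. This is exactly $\kappa^*$, so a suitable $w_0$ exists.

**Step 2: the penalty.** Take a symmetric matrix $K$ with $Ku_0=v_0-u_0$, and add to it a large multiple of the projection onto $u_0^\perp$. By (17), both $1+K$ and $H+K$ become positive definite.

Let $\zeta_0:[0,\infty)\to[0,1]$ be a $C^2$ piecewise polynomial function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large integer $n$, set

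$$\zeta(x)=\frac1n\sum_{i=1}^n\zeta_0(2^{-i}x),\qquad\lambda P(u)=\tfrac12\zeta(\|u\|^2)\langle u,Ku\rangle+\text{const},$$

with the constant chosen to make $P\ge0$. Since $|x\zeta'|+|x^2\zeta''|=O(1/n)$, the Hessian of $\lambda P$ is $\zeta K+O(1/n)$ uniformly. For large $n$, both $\lambda P+\frac12\|\cdot\|^2$ and $\lambda P+\Phi$ are therefore strongly convex.

Thus $\widehat P=\lambda P$ and $\mathcal S=\{0\}$. The map $T$ is single-valued and Lipschitz, and it equals $(1+K)^{-1}$ near $0$. Since $P$ is Lipschitz, (3) holds, and the runs are bounded by the remark after Theorem 2.

**Step 3: instability.** In a ball of some radius $\varepsilon_*$ about $0$, the iteration is linear:

$$\xi^{t+1}=\big(1+\eta_t\mathcal J+O(\eta_t^2)\big)\xi^t.$$

By Step 1, $\xi_0=(w_0,y_0)$ is an eigenvector of $\mathcal J$ with eigenvalue $\alpha$.

Choose $\alpha'\in(0,\alpha)$ that is not the real part of an eigenvalue. Lyapunov's theorem, applied to the stable and unstable subspaces of $\mathcal J-\alpha'$, gives a quadratic form $\mathcal Q$ whose derivative along $\mathcal J-\alpha'$ is positive definite. In particular $\mathcal Q(\xi_0)>0$. For small steps, the linear iteration satisfies

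$$\mathcal Q(\xi^{t+1})\ge(1+2\alpha'\eta_t)\,\mathcal Q(\xi^t).$$

So, for each starting time, the points with bounded linear orbits form a proper subspace.

For small $\eta_t$, each step of the full algorithm is the identity plus a contraction, hence a bi-Lipschitz homeomorphism. The initial pairs whose runs eventually stay in the ball therefore lie in a countable union of null sets. ∎

## 6 Numerical Example

The values below are computed from (6) and (7), not from simulation.

Take the $\ell_0$ penalty with $d=4$, $\beta=A/5$ and $\lambda=A/40$. Then $\tau=1/2$ and $B=A/5$. For a teacher $w^*\approx(0.9461,\,0.3199,\,0.05,\,0)$, we get

$$\bar C\approx0.9855A,\qquad\bar w\approx(0.96,\,0.28,\,0,\,0).$$

For $\kappa\ge\beta$ and decaying rates, the sparse copy keeps the first weight and removes the last two. Its second weight switches between $0$ and values near $1/2$, and is non-zero about 56% of the time. For $0<\kappa<0.92\beta$, the dense weights do not converge.

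Table 1 shows that the general threshold is not monotone in $\beta$.

**Table 1.** The threshold $\kappa^*$ for $\mu=1$ and $L=10$.

| $\beta$ | 0.5 | 1 | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| $\kappa^*$ | 0.5 | 1 | 6 | 9 | 10 | 5 | 1 |

## 7 Conclusion

Restoring the multiplier in relaxed variable splitting enforces $w=u$ on average and replaces the Moreau envelope by the proximal hull. Convergence then requires the multiplier to move fast enough relative to the weights. We found the sharp worst-case ratio for the binarized no-overlap network and for each class of smooth convex losses.

The results concern small steps at a fixed ratio $\kappa$. They give no convergence rate and do not cover a multiplier step of order one. For non-convex losses, the bound in Theorem 2(c) is only shown to be sufficient.

## References

[1] T. Dinh, J. Xin. Convergence of a relaxed variable splitting coarse gradient descent method for learning sparse weight binarized activation neural networks. arXiv:1901.09731.

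[2] T. Dinh, J. Xin. Convergence of a relaxed variable splitting method for learning sparse neural networks via $\ell_1$, $\ell_0$, and transformed-$\ell_1$ penalties. arXiv:1812.05719.

[3] T. Dinh, B. Wang, A. Bertozzi, S. Osher, J. Xin. Sparsity meets robustness: channel pruning for the Feynman–Kac formalism principled robust deep neural nets. arXiv:2003.00631.

[4] P. Yin, S. Zhang, J. Lyu, S. Osher, Y. Qi, J. Xin. Blended coarse gradient descent for full quantization of deep neural networks. *Res. Math. Sci.* 6 (2019).

[5] T. Zhang et al. A systematic DNN weight pruning framework using alternating direction method of multipliers. ECCV 2018.

[6] G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25 (2015).

[7] M. Hong, Z.-Q. Luo, M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26 (2016).

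[8] Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78 (2019).

[9] A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30 (2020).

[10] S. Mei, C. Ke, Y. Lou, M. Ahn. ADMM and linearized ADMM for weakly convex minimization. arXiv:2609.12167.

[11] X. Xie, L. Yang, Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751.

[12] R. F. Barber, E. Y. Sidky. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278.

[13] M. Hong, Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Math. Program.* 162 (2017).

[14] N. Dhingra, S. Z. Khong, M.ovanović. The proximal augmented Lagrangian method for nonsmooth composite optimization. *IEEE Trans. Automat. Control* 64 (2019).

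[15] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML 2020.

[16] R. T. Rockafellar, R. Wets. *Variational Analysis.* Springer, 1998.

[17] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.* 183 (2019).

[18] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38 (2010).

[19] H.-Y. Gao, A. Bruce. WaveShrink with firm shrinkage. *Statist. Sinica* 7 (1997).

[20] T. Larsson, M. Patriksson, A.-B. Strömberg. Ergodic, primal convergence in dual subgradient schemes for convex programming. *Math. Program.* 86 (1999).

[21] M. Welling. Herding dynamical weights to learn. ICML 2009.

[22] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44 (2005).

[23] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20 (2020).

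[24] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6 (1968).

[25] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016).

[26] C. Louizos, M. Welling, D. Kingma. Learning sparse neural networks through $L_0$ regularization. ICLR 2018.

[27] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18 (2007).
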